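# AMP Chain Graphs: An Exact Reduction and Tight Bounds for Minimal Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimal separators in Andersson–Madigan–Perlman chain graphs (AMP CGs). The main theorem of Javidian, Valtorta and Jamshidi (2020) reduces the search for them to a single undirected graph. We show that this reduction is valid for all non-adjacent pairs exactly when the chain graph has no flags, and we replace it by a reduction that is valid for every AMP CG. The new reduction uses at most $3^k$ undirected graphs, where $k$ counts the flag centers that are anterior, but not ancestral, to the nodes being separated.

In a graph with $n$ nodes and $m$ edges, we find a minimal separator of two non-adjacent nodes in *linear time* $O(n+m)$, whatever the value of $k$. Testing minimality, restricted separation and separation of two sets take time $O(2^k(n+m))$, and a minimum separator takes $3^k$ maximum flow computations. These last four problems are NP-hard or coNP-hard. Under the strong exponential time hypothesis, the base 2 is optimal for the first two and the base 3 is optimal for the last. Minimal separators can be listed with polynomial delay when $k=0$, but not in output-polynomial time when $k=1$, unless P = NP.

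**Keywords:** AMP chain graph, conditional independence, minimal separator, augmented graph, flag, parameterized complexity.

## 1. Introduction

A probabilistic graphical model turns questions about conditional independence into questions about separation in a graph. Chain graphs allow both directed and undirected edges, and so cover Bayesian networks and Markov networks together. Under the AMP interpretation (Andersson et al., 2001), directed edges describe regressions and undirected edges describe the dependence among their residuals.

Small separators matter because independence tests lose power as the conditioning set grows. In a directed acyclic graph (DAG), all minimal separators of $X$ and $Y$ can be read from one moral graph (Acid and de Campos, 1996; Tian et al., 1998). Javidian et al. (2020, Section 3.1) state the analogous theorem for AMP CGs, with the augmented graph $(G_{ant(X\cup Y)})^a$ in place of the moral graph. From it they derive algorithms for six separation problems. For finding and testing a minimal separator, their running time is proportional to the size of the augmented graph, which can be quadratic in the size of $G$.

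That theorem needs an additional hypothesis, since it fails for the graph $x\to c-y$ (Example 1). We prove a theorem that holds for all AMP CGs and specializes to the earlier statement when the parameter $k$ is zero. We then show that its dependence on $k$ is best possible under a standard complexity assumption.

The paper makes the following contributions:

1. We describe all minimal separators by means of at most $3^k$ augmented graphs. We also identify a single augmented graph that suffices for finding one minimal separator (Section 3.1).
2. We give a linear-time algorithm for finding a minimal separator of two nodes, and algorithms with factors $2^k$ and $3^k$ for the other search and testing problems (Section 3.2).
3. We prove lower bounds that match these factors, and we determine the value of $k$ at which enumeration becomes hard. Unless P = NP, exactly one of the six problems of Javidian et al. is tractable on all AMP CGs (Section 4).

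## 2. Basic Definitions and Concepts

Throughout, $G=(V,E)$ is a chain graph, that is, a simple graph with directed and undirected edges and no partially directed cycle. We put $n=|V|$ and $m=|E|$. Deleting the directed edges gives the graph $\overline G$, whose connected components are the *chain components*.

We write $pa(v)$ for the parents of $v$, $ne(v)$ for its neighbors in $\overline G$, and $fa(v)=\{v\}\cup pa(v)$ for its *family*. The sets $An(W)$, $Co(W)$ and $ant(W)$ are the smallest supersets of $W$ closed under taking parents, neighbors, and both, respectively. A set $A$ is *ancestral* if $A=An(A)$.

A *flag* is an induced subgraph $u\to v-w$, and $v$ is its *center*. Thus $v$ is a flag center if and only if $pa(v)\not\subseteq pa(w)$ for some $w\in ne(v)$.

For an ancestral set $A$, the *extended subgraph* $G[A]$ has node set $Co(A)$. Its edges are the undirected edges within $Co(A)$ and the directed edges with head in $A$. Its *augmented graph* $H_A=(G[A])^a$ is obtained by joining $u$ and $u'$ in every configuration
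$$u\to v\leftarrow u',\qquad u\to v-u',\qquad u\to v-v'\leftarrow u',$$
and then dropping all directions. Put $fa_A(v)=fa(v)$ for $v\in A$, and $fa_A(v)=\{v\}$ otherwise. Then the definition can be restated as follows.

> **(∗)** Distinct nodes $u,u'$ are adjacent in $H_A$ if and only if $u\in fa_A(v)$ and $u'\in fa_A(v')$ for some $v,v'\in Co(A)$ that are equal or neighbors.

Fix disjoint non-empty sets $X,Y\subseteq V$. When they are single nodes, we write $x$ and $y$. A *cut* of an undirected graph is a set of nodes outside $X\cup Y$ that meets every path from $X$ to $Y$.

**Definition 1** (Andersson et al., 2001). A set $Z\subseteq V\setminus(X\cup Y)$ is a *separator* if it is a cut of $H_{An(X\cup Y\cup Z)}$.

Thus "separator" always refers to the chain graph, and "cut" to an undirected graph. *Minimal* refers to inclusion, and *minimum* to size or weight.

Our proofs use a version of the error nodes of Peña (2014). Let $A\supseteq X\cup Y$ be ancestral and let $Z\subseteq A\setminus(X\cup Y)$. Call a node $v$ *saturated* if $fa(v)\subseteq Z$. The undirected graph $\Gamma(A,Z)$ has the nodes of $A\setminus Z$, together with an *error node* $e_v$ for every unsaturated $v\in V$. Its edges are:

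- $u-e_v$, whenever $v\in A$ and $u\in fa(v)\setminus Z$;
- $e_v-e_w$, whenever $v$ and $w$ are unsaturated neighbors in $G$.

We abbreviate $\Gamma(An(X\cup Y\cup Z),Z)$ to $\Gamma(Z)$.

**Lemma 2.** *With $A$ and $Z$ as above, $Z$ is a cut of $H_A$ if and only if $\Gamma(A,Z)$ has no path from $X$ to $Y$. If this holds, then $Z$ is a separator.*

**Proof.** Represent a node $u$ of $H_A-Z$ by $u$ if $u\in A$, and by $e_u$ otherwise. If $u\in fa_A(v)\setminus Z$, then $v$ is unsaturated, and the representative of $u$ is equal or adjacent to $e_v$. By (∗), a path from $X$ to $Y$ in $H_A-Z$ therefore gives a walk from $X$ to $Y$ in $\Gamma(A,Z)$.

Conversely, take a path from $X$ to $Y$ in $\Gamma(A,Z)$. Each run of error nodes starts at the error node of a member of $A$, so every $e_v$ on the path has $v\in Co(A)$. Replace $e_v$ by an element of the non-empty set $fa_A(v)\setminus Z$. By (∗), consecutive nodes are now equal or adjacent in $H_A-Z$.

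The last assertion holds because $\Gamma(Z)$ is a subgraph of $\Gamma(A,Z)$. ∎

In particular, $Z$ is a separator if and only if $\Gamma(Z)$ has no path from $X$ to $Y$. This can be tested in time $O(n+m)$.

## 3. Finding Minimal Separators in AMP Chain Graphs

We consider the following problems. The first six are numbered as in Javidian et al. (2020). The nodes $x,y$ are non-adjacent, and $S$ is a given set of nodes disjoint from the nodes to be separated.

**Problem 1.** Decide whether a given separator of $x$ and $y$ is minimal.

**Problem 2.** Find a minimal separator of $x$ and $y$.

**Problem 3.** Find a separator of $x$ and $y$ inside $S$, or report that there is none.

**Problem 4.** Find a minimal separator of $x$ and $y$ inside $S$, or report that there is none.

**Problem 5.** Find a minimal separator of two non-adjacent sets $X$ and $Y$, or report that there is none.

**Problem 6.** List all minimal separators of two nodes or two sets.

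**Problem 7.** Find a separator of $x$ and $y$ of minimum size.

Put $U=ant(X\cup Y)$, so that $H_U=(G_U)^a$. The earlier theorem identifies the minimal separators with the minimal cuts of $H_U$.

**Example 1.** In the graph $x\to c-y$, the empty set is a separator. However, $H_U$ is a triangle and has no cut at all. The set $\{c\}$ is not a separator, so Problem 3 cannot be decided by testing $S\cap U$ either.

In the graph $x-b\leftarrow p\to y$, the only minimal separator is $\emptyset$, while the only minimal cut of $H_U$ is $\{p\}$.

In both cases $H_U$ is augmented at an arrow whose head lies outside $An(X\cup Y\cup Z)$. Definition 1 ignores such arrows.

### 3.1 Main Theorem: An Exact Reduction to Undirected Graphs

We first determine which nodes can be added to an ancestral set without destroying a separation. Define
$$F=\{v\in U\setminus An(X\cup Y): v\text{ is a flag center}\},\qquad k=|F|.$$
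Call a set $A\subseteq U$ *closed* if it contains $X\cup Y$ and, for every $v\in A$, contains $pa(v)$ and $ne(v)\setminus F$. The set $U$ is closed, and intersections of closed sets are closed. Hence every $W\subseteq U$ has a smallest closed superset $[W]$, which a graph search finds in linear time.

The *blocks* are the connected components of the subgraph of $\overline G$ induced by $U\setminus(An(X\cup Y)\cup F)$. A *neighbor of a block* is a node outside it that has a neighbor in it. The definitions give the following fact.

> **(∗∗)** If $A$ is closed and a block $K$ is not contained in $A$, then $K\cap A=\emptyset$ and all neighbors of $K$ lie in $F\setminus A$.

Part (a) of the next proposition confirms the statement of Javidian et al. (2020) that minimal separators lie in $U$.

**Proposition 3.**

*(a) If $Z$ is a separator, then so is $Z\cap U$.*

*(b) If $Z\subseteq U$ is a separator, then $Z$ is a cut of $H_{[Z]}$.*

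**Proof.** (a) A path from $X$ in $\Gamma(Z\cap U)$ uses only nodes of $U$ and their error nodes. A node of $U$ has its family in $U$, so it is saturated by $Z$ exactly when it is saturated by $Z\cap U$. Hence the path also lies in $\Gamma(Z)$.

(b) Start from $A=An(X\cup Y\cup Z)\subseteq[Z]$. If $A$ is not closed, choose $w\in A$ and $v\in ne(w)\setminus(A\cup F)$. Then $v\in[Z]$, and $v$ is not a flag center. Hence $pa(v)\subseteq pa(w)$, and $A\cup\{v\}$ is ancestral.

Adding $v$ to $A$ changes $\Gamma(A,Z)$ in two ways. It adds $v$ as a leaf attached to $e_v$, and it adds the edges $u-e_v$ for $u\in pa(v)\setminus Z$. For each such $u$, the path $u-e_w-e_v$ was already present. So $X$ and $Y$ remain disconnected. Repeating this step leads to $A=[Z]$, and Lemma 2 applies. ∎

Now fix $S\subseteq V\setminus(X\cup Y)$. Call a closed set $A$ *feasible* if $S\cap A$ is a cut of $H_A$. The number of closed sets is not bounded in terms of $k$, but one bit for each node of $F$ will determine a minimal feasible set. The bit records whether the error node of that center is connected to $X$.

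For $L\subseteq F$, let $B_L$ be the union of the blocks that have a neighbor in $L$ and a neighbor in $F\setminus L$. Consider the following rules for sets $A\subseteq U$ and $P\subseteq V\cup\{e_v:v\in V\}$.

- **(R1)** $A$ is closed, $B_L\subseteq A$, $X\subseteq P$, and $e_f\in P$ for all $f\in L$.
- **(R2)** If $v\in A$, $u\in fa(v)\setminus S$, and one of $u,e_v$ is in $P$, then so is the other.
- **(R3)** If $e_v\in P$, $w\in ne(v)\cap A$ and $fa(w)\not\subseteq S$, then $e_w\in P$.
- **(R4)** If $e_v\in P$ and $w\in ne(v)\cap(F\setminus L)$, then $w\in A$.

These rules amount to $O(n+m)$ implications. Each has at most two membership statements as premises and one as its conclusion. They therefore have a least solution $(A_L,P_L)$. It is found in time $O(n+m)$ by counting the unmet premises of each implication and applying it when the count reaches zero (Dowling and Gallier, 1984). Call $L$ *successful* if $P_L\cap Y=\emptyset$.

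**Proposition 4.**

*(a) If $L$ is successful, then $A_L$ is feasible.*

*(b) Every feasible set contains $A_L$ for some successful $L$.*

*(c) For every $L$, we have $A_L=[B_L\cup I]$ for some $I\subseteq F\setminus L$.*

**Proof.** For an ancestral set $A$, a node $v$ is saturated by $S\cap A$ exactly when $v\in A$ and $fa(v)\subseteq S$.

(a) Write $A=A_L$ and $P=P_L$. Since the solution is least, $e_v\in P$ implies $v\in A\cup L$.

Consider the blocks that are not contained in $A$ and have a neighbor in $L$. By (∗∗) and $B_L\subseteq A$, they are disjoint from $A$, and all their neighbors lie in $L$. Let $P'$ consist of $P$ and the error nodes of all nodes in these blocks. Then $X\subseteq P'$ and $Y\cap P'=\emptyset$. By Lemma 2, it suffices to show that no edge of $\Gamma(A,S\cap A)$ leaves $P'$.

An edge $u-e_v$ has $v\in A$, so neither end is in $P'\setminus P$, and (R2) applies.

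Now take an edge $e_v-e_w$ with $e_v\in P'$. If $e_v\notin P$, then $w$ lies in the block of $v$ or in $L$, so $e_w\in P'$. If $e_v\in P$, there are three cases.

1. If $w\in A$, then $e_w\in P$ by (R3).
2. If $w\in F\setminus A$, then $w\in L$ by (R4), so $e_w\in P$.
3. If $w\notin A\cup F$, then $v\notin A$, because $A$ is closed. Hence $v\in L$, and the block of $w$ is one of those considered above. So $e_w\in P'$.

(b) Let $A^*$ be feasible. Let $P^*$ be the set of nodes reachable from $X$ in $\Gamma^*=\Gamma(A^*,S\cap A^*)$, and put $L=\{f\in F:e_f\in P^*\}$. We check that $(A^*,P^*)$ satisfies the rules for $L$.

For (R1), only $B_L\subseteq A^*$ needs proof. Let $K$ be a block not contained in $A^*$. By (∗∗), the nodes and neighbors of $K$ are outside $A^*$. Their error nodes are therefore all present and induce a connected subgraph of $\Gamma^*$. So either all neighbors of $K$ are in $L$ or none is, and $K$ is not part of $B_L$.

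Rules (R2) and (R3) follow edges of $\Gamma^*$, so they hold. In (R4), if $w$ were outside $A^*$, then $e_w$ would be present and adjacent to $e_v$. This would give $w\in L$, a contradiction.

Thus $A_L\subseteq A^*$ and $P_L\subseteq P^*$. By Lemma 2, $P^*$ does not meet $Y$, so $L$ is successful.

(c) Let $I$ be the set of nodes in $F\setminus L$ that have a neighbor $v$ with $e_v\in P_L$. Then $[B_L\cup I]\subseteq A_L$. The pair $([B_L\cup I],P_L)$ satisfies all four rules, so equality holds. ∎

Call an ancestral set $A\supseteq X\cup Y$ *exact for $S$* if $S\cap A$ is a separator and, for every $Z\subseteq S\cap A$,
$$Z\text{ is a separator}\iff Z\text{ is a cut of }H_A.$$
In that case every minimal cut of $H_A$ inside $S\cap A$ is a minimal separator, and at least one such cut exists.

**Theorem 5 (Main theorem).** *Let $G$ be any AMP chain graph, and let $X,Y$ be disjoint non-empty sets of nodes. Define*
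$$\mathcal A=\{[B_L\cup I]: L,I\subseteq F,\ L\cap I=\emptyset\},\qquad\text{so that }|\mathcal A|\le 3^k.$$

*(i) The minimal separators are precisely the inclusion-minimal members of*
$$\mathcal C=\bigcup_{A\in\mathcal A}\{Z\subseteq A: Z\text{ is a minimal cut of }H_A\}.$$

*(ii) Given $S$, one can in time $O(2^k(n+m))$ either determine that $S$ contains no separator, or find a member of $\mathcal A$ that is exact for $S$.*

*(iii) Let $X=\{x\}$ and $Y=\{y\}$ be non-adjacent, and let $D$ be any minimal cut of $\overline G$. Then $An(\{x,y\}\cup D)$ is exact for $V\setminus\{x,y\}$.*

**Proof.** We begin with (ii). Compute $(A_L,P_L)$ for all $2^k$ sets $L$. If $Z\subseteq S$ is a separator, then $[Z\cap U]$ is feasible, by Proposition 3 and because enlarging a cut gives a cut. By Proposition 4(b), some $L$ is then successful. So if no $L$ is successful, $S$ contains no separator.

Otherwise choose a successful $L$ for which $|A_L|$ is smallest, and put $A=A_L$. By Proposition 4, $A$ is feasible and belongs to $\mathcal A$. By Lemma 2, every cut of $H_A$ inside $S\cap A$, including $S\cap A$ itself, is a separator.

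Conversely, let $Z\subseteq S\cap A$ be a separator. Then $[Z]$ is feasible, so
$$A_{L'}\subseteq[Z]\subseteq A$$
for some successful $L'$. The choice of $L$ forces $[Z]=A$. By Proposition 3(b), $Z$ is a cut of $H_A$.

For (i), let $Z$ be a minimal separator and apply (ii) with $S=Z$. We obtain $A\in\mathcal A$ that is exact for $Z$. Since $Z\cap A$ is a separator, $Z\subseteq A$, and exactness makes $Z$ a minimal cut of $H_A$. So $\mathcal C$ contains every minimal separator. By Lemma 2, it contains only separators. This proves (i).

For (iii), order the chain components so that all arrows point forward. Let $\tau$ be the component of $x$. By symmetry, we may assume that the component of $y$ is not later than $\tau$. Minimality gives $D\subseteq\tau$, and $D=\emptyset$ if $y\notin\tau$. The set $A=An(\{x,y\}\cup D)$ meets no component later than $\tau$, and $A\cap\tau\subseteq D\cup\{x,y\}$.

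Put $Z_0=A\setminus\{x,y\}$. Every node of $D$ is saturated by $Z_0$. A path from $x$ to $y$ in $\Gamma(Z_0)$ would have the form $x,e_{v_1},\dots,e_{v_r},y$. Since $x$ has no child in $A$, we have $v_1=x$. Hence $v_1,\dots,v_r$ is an undirected path in $\tau$, with $v_r\in A$ and $y\in fa(v_r)$.

- If $y\notin\tau$, then $v_r=x$, so $y\to x$. This contradicts non-adjacency.
- If $y\in\tau$, then $v_r=y$, so some $v_i$ lies in $D$. This is impossible, because nodes of $D$ have no error node.

Thus $Z_0$ is a separator.

Finally, let $Z\subseteq Z_0$ be a separator and let $d\in D$. By minimality of $D$, some undirected path from $x$ to $y$ meets $D$ only in $d$. If $d\notin Z$, this path avoids $Z$, and its error nodes connect $x$ to $y$ in $\Gamma(Z)$. Hence $D\subseteq Z$, which gives $An(\{x,y\}\cup Z)=A$. So $Z$ is a cut of $H_A$. The converse implication is Lemma 2. ∎

Informally, $3^k$ undirected graphs contain all minimal separators, and one well-chosen graph is enough to find one of them. For two nodes and no restriction, that graph can be written down directly.

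**Corollary 6.** *If $k=0$, the minimal separators are the minimal cuts of $H_U$. This equality holds for every pair of non-adjacent nodes of $G$ if and only if $G$ has no flag.*

**Proof.** If $k=0$, then $U$ is the only closed set, and Theorem 5(i) applies. This covers all graphs without flags. If $x\to v-y$ is a flag, then $x$ and $y$ are adjacent in $H_U$, although they have a separator by Theorem 5(iii). ∎

### 3.2 Algorithms for Minimal and Minimum Separators

The graph $H_A$ need not be constructed. The next lemma combines the two searches of Tian et al. (1998) with a sparse representation similar to that of van der Zander et al. (2026).

**Lemma 7.** *Given a cut $C$ of $H_A$, a minimal cut inside $C$ can be found in time $O(n+m)$. For non-negative node weights, a minimum-weight cut inside $C$ can be found by one maximum flow computation in a network of size $O(n+m)$.*

**Proof.** Form a digraph with nodes $v,v^-,v^+$ for every $v\in Co(A)$. Add the arcs $u\to v^-$ and $v^+\to u$ for $u\in fa_A(v)$, and the arcs $v^-\to w^+$ for $w\in\{v\}\cup ne(v)$. This digraph has size $O(n+m)$.

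By (∗), distinct nodes $u,u'$ are adjacent in $H_A$ exactly when there is a path $u\to v^-\to w^+\to u'$. So the two graphs have the same reachability among original nodes, and this remains true after deleting any set of original nodes. The second claim follows from the usual reduction of node cuts to flows, with infinite capacity on all nodes outside $C$.

For the first claim, search from $X$ without continuing through nodes of $C$, and let $C_1$ be the set of nodes of $C$ reached. Then search from $Y$ without continuing through nodes of $C_1$, and let $C_2$ be the set of nodes of $C_1$ reached.

On any path from $X$ to $Y$, the first node of $C$ lies in $C_1$, and the last node of $C_1$ lies in $C_2$. So $C_2$ is a cut. Each of its nodes is joined to $X$ and to $Y$ by paths that avoid its other nodes, so it is minimal. ∎

We denote the result of the two searches in an undirected graph $H$ by $\mathrm{Prune}(H,C)$.

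> **Algorithm 1: Minimal separator of two nodes (Problem 2)**
>
> 1. Set $D=\mathrm{Prune}(\overline G,ne(x))$.
> 2. Set $A=An(\{x,y\}\cup D)$.
> 3. Return $\mathrm{Prune}(H_A,A\setminus\{x,y\})$.

*Analysis of Algorithm 1.* The output is a minimal separator by Theorem 5(iii). Each step takes time $O(n+m)$.

> **Algorithm 2: Minimal separator inside $S$ (Problems 3 and 4)**
>
> 1. Compute $U$, $F$ and the blocks.
> 2. Compute $(A_L,P_L)$ for each $L\subseteq F$. If no $L$ is successful, return FALSE.
> 3. Let $A$ be a smallest set $A_L$ with $L$ successful.
> 4. Return $\mathrm{Prune}(H_A,S\cap A)$.

*Analysis of Algorithm 2.* By Theorem 5(ii) and Lemma 7, the algorithm is correct for arbitrary sets $X,Y$ and takes time $O(2^k(n+m))$.

**Theorem 8.**

*(a) Problem 2 is solvable in time $O(n+m)$.*

*(b) Problems 1, 3, 4 and 5 are solvable in time $O(2^k(n+m))$.*

*(c) Problem 7 reduces in time $O(3^k(n+m))$ to at most $3^k$ maximum flow computations in networks of size $O(n+m)$. The same holds with sets $X,Y$, a restriction $S$, and non-negative weights.*

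*(d) If $k=0$, Problem 6 is solvable with polynomial delay.*

**Proof.** Part (a) is Algorithm 1. For (b), Algorithm 2 solves Problems 3 and 4, and with $S=V\setminus(X\cup Y)$ it solves Problem 5. A separator $Z$ is minimal exactly when Algorithm 2 returns $Z$ on input $S=Z$.

For (c), some minimum-weight separator inside $S$ is minimal, if $S$ contains a separator at all. By Theorem 5(i) and Lemma 2, it suffices to apply Lemma 7 to $S\cap A$ for every feasible $A\in\mathcal A$ and keep the lightest result.

For (d), there is nothing to list if $X$ and $Y$ are adjacent in $H_U$. Otherwise merge each of them into a single node. The minimal cuts between two nodes of an undirected graph can be listed with polynomial delay (Takata, 2010), and Corollary 6 applies. ∎

## 4. Lower Bounds for Separation Problems

This section shows that the restrictions in Theorem 8 are necessary. The *strong exponential time hypothesis* (SETH) states that for every $\delta\in(0,1)$ there is a $d$ such that satisfiability of $d$-CNF formulas with $\nu$ variables cannot be decided in time $O((2-\delta)^\nu)$ (Impagliazzo and Paturi, 2001). Below, $\varepsilon\in(0,1)$ is arbitrary.

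**Theorem 9.** *Deciding whether $S$ contains a separator of two non-adjacent nodes is NP-complete, and Problem 1 is coNP-complete. Under SETH, none of Problems 1, 3 and 4 is solvable in time $(2-\varepsilon)^k n^{O(1)}$.*

**Theorem 10.** *Problem 7 is NP-hard. Under SETH, it is not solvable in time $(3-\varepsilon)^k n^{O(1)}$.*

**Theorem 11.** *Deciding whether two non-adjacent sets have a separator is NP-complete, even when $|X|=2$ and $|Y|=1$.*

**Theorem 12.** *Unless P = NP, Problem 6 is not solvable in time polynomial in $n$ and the number of minimal separators. This holds for two single nodes, with $k=1$, in graphs that have only two undirected edges.*

**Proof.** See Appendix A. ∎

Theorem 10 also limits every other reduction to undirected graphs. Consider a list of undirected graphs, each with a set of permitted nodes. Suppose that every cut consisting of permitted nodes is a separator, and that every minimal separator arises in this way. Minimum cuts in these graphs would solve Problem 7. Under SETH, such a list therefore cannot be constructed in time $(3-\varepsilon)^k n^{O(1)}$, whereas Theorem 5(i) gives one in time $3^k n^{O(1)}$.

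## 5. Related Work

### 5.1 Separators in Other Graphical Models

For DAGs, the reduction to a moral graph and the resulting algorithms are due to Acid and de Campos (1996) and Tian et al. (1998). Van der Zander et al. (2019) treat ancestral graphs. They also prove NP-completeness for a variant in which a minimal separator must contain a prescribed set. Our hardness results require no such prescribed set.

Van der Zander and Liśkiewicz (2019) find and test minimal separators in linear time in DAGs, ancestral graphs and restricted chain graphs. The last class represents families of Markov equivalent DAGs and does not cover general AMP CGs. Van der Zander et al. (2026) use a moral graph of linear size to find minimum separators and to list minimal ones.

### 5.2 Separators in Chain Graphs

The closest work is Javidian et al. (2020), which posed Problems 1–6 for AMP CGs. We know of no later improvement of its separator results. Javidian and Valtorta (2018) treat the Lauritzen–Wermuth–Frydenberg interpretation. That interpretation agrees with AMP on graphs without flags (Andersson et al., 2001), so the flag-free case of Corollary 6 is already covered by their work.

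Explicit separators for non-adjacent nodes of an AMP CG, not necessarily minimal, come from the pairwise Markov properties; see Peña (2014). That paper also observes that an error node is determined exactly when the corresponding family is conditioned on, which is the idea behind Lemma 2. The grouping of variables in the proof of Theorem 10 follows a technique of Lokshtanov et al. (2011).

## 6. Conclusion

Minimal separators in an AMP CG can be described by undirected graphs whose number depends only on the flag centers in $ant(X\cup Y)\setminus An(X\cup Y)$. One minimal separator of two non-adjacent nodes can always be found in linear time, although recognizing minimal separators is coNP-complete. Under SETH, the optimal exponential base is 2 for testing minimality and for restricted separation, and 3 for minimum separation.

We have not determined whether the base 2 is optimal for Problem 5. We have also not revisited the structure learning results of Javidian et al. (2020); Example 1 concerns their separator results only.

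## Appendix A. Proofs of Theorems 9–12

Literals are written $\pm1,\dots,\pm N$, and clauses are non-empty sets of literals. An edge drawn to or from a set of nodes stands for that edge at every node of the set.

Let $\Phi$ be a family of non-empty *forbidden sets* of literals. A set $T$ of literals is *admissible* if it meets every pair $\{i,-i\}$ and contains no forbidden set. It may contain both literals of a pair. Put
$$q=\sum_{\Delta\in\Phi}|\Delta|,\qquad \omega=q+N+1.$$
A *bundle* is a set of $(N+1)\omega$ new nodes without parents or neighbors. The graph $G_\Phi$ is built in three steps.

1. Take nodes $x,y,a,b,f_1,\dots,f_N$, and a set $K_\ell$ of $\omega$ nodes for each literal $\ell$. For each $i$, add the undirected edges
$$x-a-K_i-f_i-K_{-i}-b-y.$$
These nodes form one chain component $\tau$.

2. For each $\Delta=\{\ell_1,\dots,\ell_r\}\in\Phi$, add nodes $c_{\Delta,\ell_j}$, bundles $J_{\Delta,0},\dots,J_{\Delta,r}$, and the arrows
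$$x\leftarrow J_{\Delta,0}\to c_{\Delta,\ell_1}\leftarrow J_{\Delta,1}\to\cdots\to c_{\Delta,\ell_r}\leftarrow J_{\Delta,r}\to y.$$

3. Add the arrows $c_{\Delta,\ell}\to K_\ell\cup\{f_{|\ell|},a,b\}$. Add one more bundle $J$, with $J\to\{a,b\}$.

This is a chain graph of polynomial size in which $x$ and $y$ are non-adjacent. Every parent of a node in $K_\ell$ is a parent of both its neighbors. Hence $F\subseteq\{a,b,f_1,\dots,f_N\}$ and $k\le N+2$.

**Lemma 13.**

*(a) If a separator $Z$ in $G_\Phi$ contains no entire bundle, then there is an admissible $T$ with $|Z|\ge\omega(2N-|T|)$.*

*(b) If $T$ is admissible, then there is a separator $Z$, disjoint from all bundles, with $|Z|<\omega(2N-|T|+1)$.*

**Proof.** If $T$ meets every pair, then exactly $2N-|T|$ pairs have a single literal in $T$.

(a) Put $\ell$ in $T$ if $f_{|\ell|}$ is saturated or all nodes of $K_\ell$ are saturated. The nodes $a,b$ are unsaturated, because $J\not\subseteq Z$. If $T$ missed $\{i,-i\}$, there would be an undirected path of unsaturated nodes from $x$ to $y$ through $f_i$. Its error nodes would connect $x$ to $y$ in $\Gamma(Z)$. So $T$ meets every pair.

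Suppose that $T$ contains a forbidden set $\Delta$. Then each $c_{\Delta,\ell}$ is a parent of a saturated node, and so lies in $Z$. Choose a node outside $Z$ from each bundle $J_{\Delta,j}$. These nodes, together with the error nodes of $x$, $y$ and the $c_{\Delta,\ell}$, connect $x$ to $y$ in $\Gamma(Z)$. This is a contradiction, so $T$ is admissible.

If $\ell\in T$ and $-\ell\notin T$, then $f_{|\ell|}$ is unsaturated, so $K_\ell\subseteq Z$. This gives the bound.

(b) Let $Z$ consist of:

- the nodes $c_{\Delta,\ell}$ with $\ell\in T$;
- the nodes $f_i$ with $i,-i\in T$;
- the sets $K_\ell$ with $\ell\in T$ and $-\ell\notin T$.

Then $|Z|\le q+N+\omega(2N-|T|)$, which gives the bound. All nodes of $Z\cap\tau$ are saturated, and $An(\{x,y\}\cup Z)$ consists of $x$, $y$, $Z$ and some bundles.

Consequently, a path from $x$ to $y$ in $\Gamma(Z)$ must pass from $e_x$ to $e_y$ in one of two ways. It may use only error nodes of $\tau$, but this is impossible because $T$ meets every pair. Otherwise it follows the bundles of a single $\Delta$. This requires every $c_{\Delta,\ell}$ to lie in the ancestral set, and hence $\Delta\subseteq T$, which is also impossible. ∎

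**Proof of Theorem 9.** Membership in NP and in coNP, respectively, follows from Lemma 2.

Given a CNF formula $\psi$ with $N$ variables, forbid the set $\{-\ell:\ell\in C\}$ for each clause $C$. An admissible set can be reduced to one literal per pair, so one exists exactly when $\psi$ is satisfiable. Let $S$ consist of all nodes of $G_\Phi$ except $x$, $y$ and the bundles. By Lemma 13, $S$ contains a separator exactly when $\psi$ is satisfiable. Since $k\le N+2$, the claims about Problems 3 and 4 follow.

For Problem 1, extend $G_\Phi$ by nodes $x',y',g,t,h,c,c',z$ and the edges
$$x\to x',\qquad y\to g-t-h\to y',\qquad x'\leftarrow g\to y',$$
$$x\to c\leftarrow S\to c'\leftarrow z\to y',\qquad c\to t\leftarrow c'.$$
The order $G_\Phi,\ z,\ c,\ c',\ \{g,t,h\},\ x',\ y'$ shows that the result is a chain graph. The nodes to be separated are now $x'$ and $y'$. Since $x,y,g,h\in An(\{x',y'\})$, we have $k\le N+3$.

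Let $Z^*=S\cup\{g,t,c,c'\}$. This set saturates $t$, and the component of $y'$ in $\Gamma(Z^*)$ is
$$\{y',e_{y'},h,e_h,z,e_z,e_{c'}\}.$$
So $Z^*$ is a separator. We claim that it is minimal exactly when $\psi$ is unsatisfiable.

Suppose that $Z\subseteq S$ separates $x$ and $y$ in $G_\Phi$. The new graph $\Gamma(Z\cup\{g\})$ arises from the old graph $\Gamma(Z)$ by adding:

- $x'$ and $e_{x'}$, attached only at $x$;
- $e_g,e_t,e_h,h,e_{y'},y',z,e_z$, attached only at $y$;
- the isolated nodes $e_c$ and $e_{c'}$.

Hence the proper subset $Z\cup\{g\}$ of $Z^*$ separates $x'$ and $y'$.

Conversely, suppose that $Z\subsetneq Z^*$ separates $x'$ and $y'$. Their common parent $g$ lies in $Z$. If $t$ were saturated, then $t,c,c'\in Z$, so some $s\in S$ would be missing from $Z$. Then
$$x',\ e_{x'},\ x,\ e_c,\ s,\ e_{c'},\ z,\ e_{y'},\ y'$$
would be a path in $\Gamma(Z)$.

So $t$ is unsaturated, and $\Gamma(Z)$ contains the paths $x',e_{x'},x$ and $y,e_g,e_t,e_h,h,e_{y'},y'$. It also contains the graph $\Gamma(Z\cap S)$ of $G_\Phi$. Therefore $Z\cap S$ separates $x$ and $y$ in $G_\Phi$, and $\psi$ is satisfiable. This proves the claim, and with $k\le N+3$ the theorem follows. ∎

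**Proof of Theorem 10.** Fix a positive multiple $p$ of 3. A *group* consists of $p$ pairs of literals. A *word* is a set of $4p/3$ literals of a group that meets each of its pairs. The number of words is
$$\binom p{p/3}2^{2p/3}\ \ge\ \frac{3^p}{p+1},$$
because it is the largest term in the binomial expansion of $(1+2)^p$. Let $\beta$ be the integer part of its binary logarithm. Then $\beta/p\to\log_2 3$ as $p\to\infty$.

Let $\psi$ be a $d$-CNF formula with $\nu$ variables. Split the variables into $\lceil\nu/\beta\rceil$ parts of size at most $\beta$. Give each part its own group, so that $N=p\lceil\nu/\beta\rceil$. Encode the assignments to each part by distinct words of its group, called *codewords*. Forbid the following sets:

1. every set of at least $4p/3$ literals of one group that is not a codeword;
2. for each clause, and each falsifying assignment to the at most $d$ parts that contain its variables, the union of the corresponding codewords.

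For fixed $p$ and $d$, this family $\Phi$ can be constructed in polynomial time.

An admissible set has at most $4p/3$ literals in each group. If its size is at least $4N/3$, it therefore consists of one codeword per group. By the second kind of forbidden set, it encodes a satisfying assignment.

Conversely, the codewords of a satisfying assignment form an admissible set of size $4N/3$. Indeed, a subset of a codeword that has at least $4p/3$ elements is that codeword, so no forbidden set of either kind occurs.

A set of fewer than $\omega(2N/3+1)$ nodes cannot contain a bundle. By Lemma 13, $\psi$ is therefore satisfiable exactly when $G_\Phi$ has a separator with fewer than $\omega(2N/3+1)$ nodes. Taking $p=d=3$ proves NP-hardness.

Finally, $k\le p\nu/\beta+p+2$. Given $\varepsilon$, choose $p$ so that
$$\lambda=(3-\varepsilon)^{p/\beta}<2.$$
An algorithm with running time $(3-\varepsilon)^k n^{O(1)}$ would decide $\psi$ in time $\lambda^\nu\nu^{O(1)}$ for every fixed $d$. Since $\lambda$ does not depend on $d$, this contradicts SETH. ∎

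**Proof of Theorem 11.** Membership in NP follows from Lemma 2. Given a CNF formula $\psi$, start with
$$x\to a\to x'\leftarrow b\leftarrow y.$$
For each variable $i$, add $x\to p_i-p_{-i}\leftarrow y$. For each clause $C=\{\ell_1,\dots,\ell_r\}$, add
$$a-d_{C,\ell_1}-\cdots-d_{C,\ell_r}-b\qquad\text{and}\qquad p_\ell\to d_{C,\ell}\quad(\ell\in C).$$
This is a chain graph in which $X=\{x,x'\}$ and $Y=\{y\}$ are non-adjacent.

Let $Z$ be a separator. Since $a,b\in An(X)$, the graph $\Gamma(Z)$ has the edges $x-e_a$ and $e_b-y$. So each clause $C$ has a saturated node $d_{C,\ell}$, and for this literal $p_\ell\in Z$. The set $Z$ cannot contain both $p_i$ and $p_{-i}$, since $x,e_{p_i},e_{p_{-i}},y$ would then be a path. Hence $\{\ell:p_\ell\in Z\}$ extends to a satisfying assignment.

Conversely, given a satisfying assignment, let $Z$ consist of $a$, $b$, and all $p_\ell$ and $d_{C,\ell}$ with $\ell$ true. Then $X\cup Y\cup Z$ is ancestral. The interior of a shortest path from $X$ to $Y$ in $\Gamma(Z)$ would therefore consist of error nodes of one chain component. It would run from $e_a$ to $e_b$, or from $e_{p_i}$ to $e_{p_{-i}}$ with $p_i,p_{-i}\in Z$. The first is impossible because every clause has a saturated node. The second is impossible because only one of $i,-i$ is true. ∎

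**Proof of Theorem 12.** Let $\psi$ have $N\ge1$ variables and clauses $C_1,\dots,C_M$, with $M\ge1$. Define the *layers*
$$\Lambda_i=\{v_i,v_{-i}\},\qquad \Lambda'_j=\{w_{j,\ell}:\ell\in C_j\}.$$
Take the edges
$$x\leftarrow\Lambda_1\to\cdots\to\Lambda_N\to a-f-b\leftarrow\Lambda'_M\leftarrow\cdots\leftarrow\Lambda'_1\to y,$$
together with $\{a,b\}\to\{x,y\}$. For each $j$ and each $\ell\in C_j$, add a node $c_{j,\ell}$ with
$$v_{-\ell}\to c_{j,\ell}\leftarrow w_{j,\ell},\qquad c_{j,\ell}\to f.$$
This chain graph has two undirected edges, and $F=\{f\}$.

Every separator contains the common parents $a,b$ of $x$ and $y$. The set $Z=\{a,b\}\cup\Lambda_i$ is a separator. Indeed, in $\Gamma(Z)$ the node $x$ reaches only $e_x$, nodes of $\Lambda_1,\dots,\Lambda_{i-1}$, and error nodes of $\Lambda_1,\dots,\Lambda_i$. In the same way, $\{a,b\}\cup\Lambda'_j$ is a separator. So at most $N+M$ minimal separators contain an entire layer.

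We claim that a separator containing no entire layer exists exactly when $\psi$ is satisfiable.

Given such a separator $Z$, choose one node outside $Z$ in every layer. In $\Gamma(Z)$, the node $x$ is connected to $e_a$ and to all chosen $v$-nodes. Likewise, $y$ is connected to $e_b$ and to all chosen $w$-nodes. Hence $f$ is saturated, and all $c_{j,\ell}$ lie in $Z$. If $w_{j,\ell}$ and $v_{-\ell}$ were both chosen, the error node of $c_{j,\ell}$ would join them. So whenever $w_{j,\ell}$ is chosen, $v_\ell$ is chosen too. The chosen $v$-nodes therefore give a satisfying assignment.

Conversely, given a satisfying assignment, choose all $v_\ell$ with $\ell$ true, and for each $j$ choose one $w_{j,\ell}$ with $\ell$ true. Let $Z$ consist of all nodes other than $x$, $y$ and the chosen ones. Then $f$ is saturated, so $\Gamma(Z)$ has no edge between error nodes. No family meets both the set consisting of $x$ and the chosen $v$-nodes and the set consisting of $y$ and the chosen $w$-nodes. Hence $Z$ is a separator, and the claim follows.

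Thus, if $\psi$ is unsatisfiable, there are at most $N+M$ minimal separators and each contains a layer. If $\psi$ is satisfiable, some minimal separator contains no layer. Run an output-polynomial listing algorithm for its time bound on $N+M$ outputs. The formula is unsatisfiable exactly when the algorithm has halted and every output contains a layer. This decides satisfiability in polynomial time. ∎
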